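\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mset}{\mathbf{M}}
\newcommand{\graph}{\mathbf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jsr}{\hat\rho}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A trace proof of the irreducibility condition for the boundedness of\\ constrained switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Philippe, Millerioux and Jungers proved that a linear switching system constrained by an automaton is bounded if its growth rate is one, it is linearly connected, and it has an unavoidable set of irreducible nodes.\\
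We give a short, self-contained proof of this theorem by linear algebra. Under these assumptions, the product along a path between two irreducible nodes is a linear combination of fixed matrices, with traces of cycles as coefficients, and these traces are bounded by the dimension. The proof adapts a classical trace argument for complex matrix semigroups, and does not use Burnside's theorem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A discrete-time linear switching system evolves by applying, at each step, one matrix from a finite set $\mset=\{A_1,\ldots,A_N\}\subset\R^{n\times n}$:
$$x_{t+1}=A_{\sigma(t)}x_t .$$
In a \emph{constrained} switching system $S(\graph,\mset)$, the order of the matrices is restricted by an automaton. This is a finite, strongly connected, directed graph $\graph(V,E)$ whose edges carry labels in $\{1,\ldots,N\}$. The \emph{accepted} sequences $\sigma(0),\sigma(1),\ldots$ are those read along its paths.

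The system is \emph{bounded} if the products $A_{\sigma(t-1)}\cdots A_{\sigma(0)}$, over accepted sequences of all lengths, form a bounded set. Their growth rate is the \emph{constrained joint spectral radius} of Dai \cite{Dai},
\begin{equation}
\jsr(S)=\lim_{t\to\infty}\max\Big\{\|A_{\sigma(t-1)}\cdots A_{\sigma(0)}\|^{1/t}:\ \sigma(0),\ldots,\sigma(t-1)\text{ accepted}\Big\}.
\label{eq:cjsr}
\end{equation}
This number determines whether $S$ is bounded, except when it equals one. In that case, and without constraints, it is classical that the system is bounded if the matrices have no common non-trivial invariant subspace (see \cite{BW,Elsner} and \cite{Jungers}, Theorem 2.1). Philippe, Millerioux and Jungers extended this condition to constrained systems (\cite{PMJ}, Theorem 2.2). Their result, recalled below as Theorem \ref{thm:main}, is the subject of this paper.

The proof in \cite{PMJ} is analytic. It studies the vectors with bounded orbits, and uses compactness to turn unboundedness into exponential growth. Cicone, Guglielmi and Protasov (\cite{CGP}, Theorem 1) follow the same scheme, under an irreducibility assumption which is stronger in the present setting.

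Our proof comes from an algebraic line of work. An irreducible semigroup of \emph{complex} matrices with bounded traces is bounded (see \cite{Okninski}, Proposition 4.9, and \cite{RR}). The reason is that, by Burnside's theorem, such a semigroup spans all matrices, so that entries can be recovered from traces. Breuillard (\cite{Breuillard}, Lemma 4) treats unconstrained complex systems in this way, and his is the closest argument that we know of. We borrow the use of traces from these works. We also borrow the idea behind Dickson's trace criterion for the radical of an algebra, namely that the kernel of a trace form consists of nilpotent elements.

Our contribution is to apply these ideas to the pairing between the paths from one node to another and the paths that return. Nodal irreducibility and linear connectivity show directly that this pairing is non-degenerate, over the reals and without any structure theorem.

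The paper is organized as follows. Section \ref{sec:main} states the theorem. Subsection \ref{sub:proof} contains the whole proof, and Subsection \ref{sub:compare} compares it with the earlier arguments.

\subsection*{Notations}
We write $E^*_{v,w}$ for the set of paths from the node $v$ to the node $w$, and $|p|$ for the number of edges of a path $p$. If $p$ carries the labels $\sigma(1),\ldots,\sigma(T)$, then $A_p=A_{\sigma(T)}\cdots A_{\sigma(1)}$. The path $p$ followed by $q$ is $[p,q]$, so that $A_{[p,q]}=A_qA_p$. We include in $E^*_{v,v}$ the empty path, whose product is the identity $I$. A \emph{cycle} on $v$ is a non-empty path in $E^*_{v,v}$. We let
$$\LL_{v,w}=\spn\{A_p:\ p\in E^*_{v,w}\}\subseteq\R^{n\times n}.$$
Since paths can be concatenated,
\begin{equation}
X\in\LL_{u,v}\ \text{ and }\ Y\in\LL_{v,w}\quad\Longrightarrow\quad YX\in\LL_{u,w}.
\label{eq:concat}
\end{equation}
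Finally, $\|A\|$ is the Euclidean operator norm of $A$, and $\tr(A)$ is its trace.

\section{Bounding products with the traces of cycles}
\label{sec:main}

The theorem involves three notions, which we take from \cite{PMJ}.

\begin{definition}[Nodal irreducibility]
A node $v$ is \emph{irreducible} if $\{0\}$ and $\R^n$ are the only subspaces of $\R^n$ that are invariant under $A_c$ for every cycle $c$ on $v$.
\end{definition}

\begin{definition}[Linear connectivity]
A system is \emph{linearly connected} if, for all nodes $v$ and $w$, some path $p\in E^*_{v,w}$ has $A_p\neq0$.
\end{definition}

\begin{definition}[Unavoidability]
A set $V^*\subseteq V$ is \emph{unavoidable} if every cycle visits it.
\end{definition}

Empty paths are not used in \cite{PMJ}. Allowing them can only make linear connectivity easier to satisfy, so the next statement covers every system of the original one.

\begin{theorem}[\cite{PMJ}, Theorem 2.2]
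Let $S(\graph(V,E),\mset)$ be a linearly connected system, and let $V^*\subseteq V$ be an unavoidable set whose nodes are irreducible. If $\jsr(S)\le1$, and in particular if $\jsr(S)=1$, then $S$ is bounded.
\label{thm:main}
\end{theorem}

\subsection{The proof of Theorem \ref{thm:main}}
\label{sub:proof}

We need one lemma. It recovers the product along a path from the traces obtained by closing the path in finitely many fixed ways.

\begin{lemma}
Let $v$ and $w$ be irreducible nodes, possibly equal, of a linearly connected system. There are paths $q_1,\ldots,q_m\in E^*_{w,v}$ and matrices $B_1,\ldots,B_m$ such that
\begin{equation}
A_p=\sum_{i=1}^m\tr\big(A_{[p,q_i]}\big)\,B_i\qquad\text{for all }p\in E^*_{v,w}.
\label{eq:formula}
\end{equation}
\label{lem:trace}
\end{lemma}

\begin{proof}
It is enough to show that the linear forms $X\mapsto\tr(A_qX)$, $q\in E^*_{w,v}$, have no common zero in $\LL_{v,w}$ other than $X=0$. Indeed, they then span the dual of $\LL_{v,w}$. We choose $q_1,\ldots,q_m$ whose forms are a basis of this dual, and \eqref{eq:formula} is the expansion of $A_p$ in the dual basis $B_1,\ldots,B_m$.

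Suppose then that $X\in\LL_{v,w}$ satisfies $\tr(YX)=0$ for all $Y\in\LL_{w,v}$, and that $Xx\ne0$ for some $x\in\R^n$.

By \eqref{eq:concat}, the common kernel of the matrices in $\LL_{w,v}$ is invariant under the cycles on $w$. By linear connectivity it is not $\R^n$, so it is $\{0\}$. Hence the subspace $\{YXx:\ Y\in\LL_{w,v}\}$ is non-zero. By \eqref{eq:concat} it is invariant under the cycles on $v$, so it is $\R^n$. In particular,
$$YXx=x\qquad\text{for some }Y\in\LL_{w,v}.$$
For every $k\ge1$, the matrix $(YX)^{k-1}Y$ also lies in $\LL_{w,v}$, and so $\tr\big((YX)^k\big)=0$. By Newton's identities, a real matrix whose positive powers all have trace zero is nilpotent. This contradicts $YXx=x\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c$ be a cycle and $\lambda\in\mathbb{C}$ an eigenvalue of $A_c$. Repeating $c$ gives paths with products $A_c^k$, and $\|A_c^k\|\ge|\lambda|^k$. By \eqref{eq:cjsr}, $|\lambda|\le\jsr(S)^{|c|}\le1$. Therefore
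\begin{equation}
|\tr(A_c)|\le n,
\label{eq:tracebound}
\end{equation}
and this also holds for the empty path. For $v,w\in V^*$ and $p\in E^*_{v,w}$, the paths $[p,q_i]$ in \eqref{eq:formula} belong to $E^*_{v,v}$, so that
$$\|A_p\|\le n\sum_{i=1}^m\|B_i\|.$$
There are finitely many pairs $(v,w)$, so one constant $C\ge1$ bounds $\|A_p\|$ for all paths with both ends in $V^*$.

Now take any path $p$. A stretch of $p$ that stays outside $V^*$ repeats no node, since $V^*$ is unavoidable. Thus $p$ has at most $|V|$ edges before its first visit to $V^*$ and at most $|V|$ after its last one, or at most $|V|$ in total if it makes no visit. With $\mu=\max\{1,\|A_1\|,\ldots,\|A_N\|\}$, we conclude that $\|A_p\|\le C\mu^{2|V|}$.
\end{proof}

\begin{remark}
The assumption on $\jsr(S)$ enters only through \eqref{eq:tracebound}, where any constant would do in place of $n$. Hence a linearly connected system with an unavoidable set of irreducible nodes is bounded if and only if the traces of its cycles are bounded.
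\end{remark}

\subsection{Comparison with earlier arguments}
\label{sub:compare}

The proof in \cite{PMJ} assumes that $S$ is unbounded, and has four stages. It shows that no non-zero vector has a bounded orbit from an irreducible node (Lemma 2.4 there). It then extracts a convergent subsequence to find a uniform time within which every vector can be expanded (Lemma 2.5 there). Next, it truncates the expanding paths so that they end in $V^*$. Finally, it chains infinitely many of them to obtain $\jsr(S)>1$.

The identity \eqref{eq:formula} replaces these four stages. There is no compactness argument and no trajectory to construct, and the limit \eqref{eq:cjsr} is applied only to the powers of a single matrix. Unavoidability is used once, to remove the two ends of a path.

The results of \cite{CGP} and \cite{Breuillard} do not apply directly under the assumptions of Theorem \ref{thm:main}, as the following example shows.

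\begin{example}
Take two nodes $v$ and $w$, with a loop on $v$ labeled $1$, an edge from $v$ to $w$ labeled $2$, and an edge from $w$ to $v$ labeled $3$. Let
$$A_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A_3=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
The system is linearly connected, the set $\{v\}$ is unavoidable, and $v$ is irreducible because $A_1$ has no real eigenvector. The three matrices and all powers of $A_1$ have norm one, so $\jsr(S)=1$ and Theorem \ref{thm:main} applies.

The edges preserve the family of subspaces formed by $\R^2$ at $v$ and the image of $A_2$ at $w$, so the system is reducible in the sense of \cite{CGP}. Moreover $A_3A_2=0$, so $\LL_{v,v}=\spn\{I,A_1\}$. The conclusion of Burnside's theorem thus fails even at the irreducible node. The matrix $X=\mathrm{diag}(1,-1)$ satisfies $\tr(YX)=0$ for all $Y\in\LL_{v,v}$, which is why the proof of Lemma \ref{lem:trace} must work inside the span of the products.
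\end{example}

One can still reach Theorem \ref{thm:main} from \cite{CGP}, by building a new system on $V^*$ from the first-return paths and checking that it is irreducible. That route adds a reduction to the compactness and growth arguments, which remain inside the cited theorem. The proof above cites nothing beyond dual bases and Newton's identities.

\section{Conclusion}
We have derived the boundedness theorem of Philippe, Millerioux and Jungers, with no additional assumption, from one linear identity. Each assumption has a single role. Irreducibility and linear connectivity express the products between nodes of $V^*$ through traces of cycles, the condition $\jsr(S)\le1$ bounds these traces, and unavoidability extends the bound to all paths.

\section{Bibliography}
\renewcommand{\bibsection}{}
\end{document}
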